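# A Zero-Waste Threshold and Tight Dual Bounds for Random Cutting Stock Instances

Claude

*Autonomous unpublished manuscript*

This paper studies random instances of the cutting stock problem with $n$ items, bounded demands and roll size $C\ge n^{2/3}$. The relative sizes are drawn from a fixed bounded density on $(0,\alpha]$, $\alpha<1$. Suppose that this density is nonincreasing and that its mean $\mu$ is not the reciprocal of an integer, and let $k=\lfloor 1/\mu\rfloor$. We show that the instances change their behavior when $C$ is of order $n^{k-1}$, and we locate this threshold up to a constant factor. With high probability, below the threshold all rolls but two can be cut without waste, and the only optimal dual solution of the Gilmore–Gomory relaxation is proportional to the sizes. Above it, the relaxation wastes $\Theta(n^{2-k})$ rolls, and every optimal dual solution is at distance $\Theta(n^{1-k})$ from the proportional one in the maximum norm. The results extend to other densities under a packability condition. For nonincreasing densities with $\mu<1/3$, the rounded-up total size is the integer optimum with high probability. For uniform sizes with rational $\alpha<2/3$, an optimal solution is found with high probability in randomized polynomial time.

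*Key words:* cutting stock; bin packing; column generation; dual solutions; probabilistic analysis

---

## 1. Introduction

In the cutting stock problem (CSP), items of given sizes and demands have to be cut from as few identical rolls as possible. The standard lower bound is the linear relaxation of Gilmore and Gomory (1961), which is solved by column generation.

Several techniques speed up this computation by restricting the dual variables. Marsten et al. (1975) confine them to boxes, while Valério de Carvalho (2005) and Ben Amor et al. (2006) add dual cuts. Clautiaux et al. (2011) derive bounds on the dual values and center a trust region on a known dual-feasible function. On their instances, most of which are random, the trust region does very well when its center is nearly optimal and usually badly otherwise. This raises a basic question. For a random instance, how far is the optimal dual solution from one that is known in advance, and when do the two coincide? We answer it for the simplest center, the solution proportional to the sizes. This requires knowing the optimal waste to an accuracy far below one roll.

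The waste of random instances has been studied mainly for bin packing. Karmarkar (1982) and Loulou (1984) showed that nonincreasing densities lead to a waste of $o(n)$ rolls. Lueker (1983) used dual-feasible functions to prove linear waste for other distributions, and Rhee (1988) characterized the distributions with sublinear waste. For uniform sizes on $(0,\alpha]$, Bentley et al. (1984) proved that first fit decreasing has bounded expected waste if $\alpha\le1/2$. The optimum has bounded expected waste for every $\alpha<1$ (see Coffman et al., 2000). When $C$ is fixed and $n$ grows, the optimal expected waste is bounded, of order $\sqrt n$, or linear (Courcoubetis and Weber, 1990; Coffman et al., 2000).

None of these estimates goes below a constant number of rolls. They do not say whether the trivial lower bound is attained, nor for which roll sizes exact cutting is possible. A threshold of this kind is known for partitioning random integers into two parts (Borgs et al., 2001). Here the number of parts grows linearly with $n$, and we know of no earlier result that locates the threshold.

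We show that a single integer $k$ governs these questions. Roughly speaking, $k$ is the largest number such that the distribution can be cut without waste with at least $k$ pieces in every roll. A linear number of rolls must then hold at most $k$ pieces. There are about $n^k/C$ such patterns without waste, which suggests a threshold at $C\approx n^{k-1}$. The main work is to prove that no other obstruction exists. We first cut almost all pieces exactly by a matching argument. We then absorb the rest, using smaller and smaller items to finish the rolls. This construction survives the addition of a linear number of arbitrary pieces, and that robustness gives the bounds on the dual variables.

Section 2 introduces the model and two known tools. Section 3 states the main theorems and proves their primal parts. Section 4 deals with the dual variables. Section 5 applies the results to nonincreasing densities.

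## 2. Definitions and previous results

### 2.1. The model of Gilmore and Gomory (1961)

An instance has a roll size $C\in\mathbb N$ and $n$ items, with integer sizes $w_i$ and demands $b_i\ge1$. One unit of demand is called a *piece*. A *pattern* $p$ is a nonzero vector of nonnegative integers $a_{ip}$ such that $\sum_i a_{ip}w_i\le C$. Its *waste* is $1-\sum_i a_{ip}w_i/C$. The linear relaxation and its dual are

$$z_{LP}=\min\Big\{\sum_p x_p:\ \sum_p a_{ip}x_p\ge b_i\ \ \forall i,\ \ x\ge0\Big\},\tag{1}$$

$$z_{LP}=\max\Big\{\sum_i b_i\pi_i:\ \sum_i a_{ip}\pi_i\le1\ \ \forall p,\ \ \pi\ge0\Big\}.\tag{2}$$

We write $z_{IP}$ for the integer optimum of (1). The *proportional solution* $\pi_i=w_i/C$ is feasible for (2), and its value is

$$V=\sum_i b_iw_i/C.$$

A solution of (1) is *exact* if it meets all demands with equality. Removing pieces from patterns shows that exact optimal solutions exist. The total waste of an exact solution is $\sum_p x_p-V$.

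### 2.2. Random instances and packable densities

Fix $\alpha<1$, an integer $B$, and a probability density $\varphi$ on $(0,\alpha]$ that is bounded by a constant $\Phi$. A *random instance* has arbitrary deterministic demands $b_i\in\{1,\dots,B\}$ and sizes

$$w_i=\lceil Cy_i\rceil,$$

where $y_1,\dots,y_n$ are independent with density $\varphi$. Two items may have the same size. The roll size depends on $n$, and "with high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants may depend on $\varphi,\alpha,B,k$, but not on $n$, $C$ or the demands. Relations between densities hold almost everywhere.

**Definition 1.** *A nonnegative integrable function $\psi$ on $(0,1)$ is* $j$-mixable *if it is zero, or proportional to the common density of $j$ random variables whose sum is almost surely $1$. It is* $k$-packable *if $\psi=\sum_{j\ge k}\psi_j$, where each $\psi_j$ is $j$-mixable.*

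**Definition 2.** *The density $\varphi$ is* strictly $k$-packable *if it is the sum of a $k$-packable function and a nonzero, nonnegative, nonincreasing function that vanishes beyond $1/k$.*

Strictness means that some small items can be spared. Sums and mixtures of $j$-mixable functions are $j$-mixable. We use the following result in the case where the sum equals one.

**Proposition 1 (Wang and Wang, 2011).** *Let $j\ge2$. Consider a density that is monotone on $[a,b]$, vanishes elsewhere, and has mean $1/j$. If*

$$a+(b-a)/j\le 1/j\le b-(b-a)/j,$$

*then it is $j$-mixable.*

In particular, the indicator function of an interval of $(0,1)$ with midpoint $1/j$ is $j$-mixable.

### 2.3. Fractional matchings (Kahn, 1996)

Give nonnegative weights $t(A)$ to the edges of a hypergraph, and let $|t|$ be their sum. The *load* of a vertex, or of a pair of vertices, is the total weight of the edges that contain it. We call $t$ a *$\delta$-matching* if vertex loads are at most $1$ and pair loads are at most $\delta$.

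If some vertex loads $\ell(v)$ exceed $1$, they can be brought down to at most $1$ by decreasing weights. This *trimming* loses a total weight of at most $\sum_v(\ell(v)-1)_+$.

The next result is a form of a theorem of Kahn (1996), based on the method of Rödl (1985). We include a proof because its algorithmic content is needed later.

**Proposition 2.** *For all $j\ge2$ and $\xi>0$ there is $\delta>0$ with the following property. Given a $\delta$-matching $t$ of a $j$-uniform hypergraph on $N$ vertices, a randomized polynomial-time procedure returns a matching of expected size at least $|t|-\xi N$.*

*Proof.* Fix $\theta\in(0,1)$ and consider one round. Independently mark each edge $A$ with probability $1-e^{-\theta t(A)}$ and each vertex $v$ with probability $1-e^{-\theta(1-\ell(v))}$. Select the marked edges that meet no other marked edge. Their expected number is at least $\theta e^{-\theta(j+1)}|t|$.

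Delete the marked vertices and the vertices of all marked edges. A set $U$ of at most $2j$ vertices survives with probability between $e^{-\theta|U|}$ and $e^{-\theta|U|}(1+O(\delta))$. Multiply the weights of the surviving edges by $e^{\theta(j-1)}$. The expected total weight is now at least $e^{-\theta}|t|$.

Given that $v$ survives, its new load has mean $\ell(v)+O(\delta)$. Its second moment is at most $\ell(v)^2+O(\delta)$, because $\sum t(A)t(A')\le j\delta$ over the pairs of edges that share $v$ and another vertex. Trimming therefore loses $O(\sqrt\delta)N$ in expectation, and leaves an $e^j\delta$-matching.

After $T$ rounds, the expected number of selected edges is at least

$$e^{-\theta(j+1)}(1-e^{-\theta T})|t|-O_T(\sqrt\delta)N.$$

Choose $\theta$ small, then $T$ large, then $\delta$ small. The marking probabilities only have to be approximated to polynomially many bits. □

We also use the inequalities of Chernoff and Hoeffding, and that of McDiarmid (1989). The last one states that if a function of $N$ independent variables changes by at most $1$ when one variable changes, then it deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/N}$.

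## 3. The waste of random instances

### 3.1. General results

**Theorem 1.** *Let $k\ge2$ and let $\varphi$ be strictly $k$-packable. There are constants $c,K>0$ such that, if $C\ge n^{2/3}$, the following statements hold w.h.p.*

1. *$z_{IP}\le\lceil V+Kn^{2-k}\rceil$ and $z_{LP}\le V+Kn^{2-k}$.*
2. *Every optimal dual solution satisfies, for all $i$,*
$$\frac{w_i}{C}-Kn^{1-k}\ \le\ \pi_i\ \le\ (1+Kn^{1-k})\frac{w_i}{C}.\tag{3}$$
3. *If moreover $C\le cn^{k-1}$, then $z_{LP}=V$ and the proportional solution is the only optimal dual solution. Furthermore $z_{IP}=\lceil V\rceil$, and some exact optimal integer solution has waste in at most two rolls.*

**Theorem 2.** *Let $k\ge2$ and suppose that $\varphi$ is not $(k+1)$-packable. There are constants $c',K'>0$ such that, if $C\ge K'n^{k-1}$, the following statements hold w.h.p.*

1. *$z_{LP}\ge V+c'n^{2-k}$.*
2. *Every optimal dual solution satisfies $\max_i(\pi_i-w_i/C)\ge c'n^{1-k}/B$.*
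3. *Every exact integer solution has waste in at least $c'n$ rolls.*

When both hypotheses hold, the threshold, the waste of the relaxation and the size of the dual trust region are all determined up to constant factors.

Sections 3.2 to 3.4 use a slightly more general model. For a real number $\Lambda$, the *instance at scale $\Lambda$* has sizes $\lceil\Lambda y_i\rceil$ and roll size $R=\lfloor\Lambda\rfloor$.

### 3.2. Cutting almost all the pieces

**Lemma 1.** *Let $\psi$ be a $j$-mixable probability density, $j\ge2$, and let $\xi>0$. There is $c_j>0$ with the following property. Draw $N$ items from $\psi$ at scale $\Lambda$, where $N,\Lambda\to\infty$ and $\Lambda\le c_jN^{j-1}$. Then w.h.p. all but $\xi N$ items can be partitioned into sets of $j$ items of total size exactly $R$.*

*Proof.* Consider the hypergraph whose edges are the sets of $j$ items of total size $R$. Take $\delta$ from Proposition 2 with accuracy $\xi/(4j)$. Let $F$ be the largest total weight of a $\delta$-matching. We show that

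$$\mathbb E F\ge N/j-\xi N/(8j).\tag{4}$$

Changing one size changes $F$ by at most $1$, so (4) gives $F\ge N/j-\xi N/(4j)$ w.h.p. The procedure of Proposition 2 then leaves at most $\xi N/2$ items uncovered in expectation, which proves the lemma.

*A smooth distribution of patterns.* Let $X_1,\dots,X_j$ have density $\psi$ and sum $1$. Let $f$ be the probability mass function of $\lceil\Lambda X_1\rceil$. Fix small constants $\xi_1$ and $\zeta$, and put $h=\lceil\zeta\Lambda\rceil$. Let $Z_1,\dots,Z_{j-1}$ be uniform on $\{1,\dots,h\}$, independent of each other and of $X$. Define

$$v_l=\lceil\Lambda X_l\rceil+Z_l\quad(l<j),\qquad v_j=R-\sum_{l<j}v_l.$$

The joint mass function $g$ of $v$ is at most $h^{1-j}$.

For an integer $d$, we have $\|f(\cdot-d)-f\|_1\le\|\psi(\cdot-d/\Lambda)-\psi\|_1$. Moreover,

$$v_j=\lceil\Lambda X_j\rceil-D-\sum_{l<j}Z_l,$$

where $D\in\{0,\dots,j\}$ depends only on $X$. Given $X$, the laws of $Z_1+D$ and $Z_1$ are at $\ell_1$ distance at most $2j/h$. Translations are continuous in $L^1$. Hence, for small enough $\zeta$ and large $\Lambda$, each marginal of $g$ is within $\xi_1$ of $f$ in $\ell_1$.

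Set $g$ to zero on every tuple that has a coordinate with $f(v_l)<\xi_1/\Lambda$. Such values have total $f$-mass at most $2\xi_1$. The remaining mass of $g$ is therefore at least $1-3j\xi_1$. Its marginals $g_l$ satisfy $\sum_v(g_l(v)-f(v))_+\le\xi_1$.

*The weights.* Form $j$ disjoint groups of $N_1=\lfloor N/j\rfloor$ items. A *transversal* $A$ consists of one item from each group. If its sizes are $v_1,\dots,v_j$, put

$$t(A)=\frac{g(v_1,\dots,v_j)}{N_1^{j-1}f(v_1)\cdots f(v_j)}.$$

Only edges receive positive weight, and $\mathbb E|t|\ge N_1(1-3j\xi_1)$.

Fix one item in each group of a set $S$, $|S|\ge2$, and condition on their sizes $v_S$. The expected total weight of the transversals that contain these items is

$$N_1^{1-|S|}\,g_S(v_S)\Big/\prod_{l\in S}f(v_l),$$

where $g_S$ is the marginal of $g$ on $S$. If $|S|<j$, then $g_S\le h^{1-j}(2\Lambda)^{j-1-|S|}$, so this quantity is $O(1/N)$. If $|S|=j$, it is $O(\Lambda/N^{j-1})=O(c_j)$. Summing over $S$ gives the following fact:

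(∗) Given the sizes in a transversal $A$, the transversals that share at least two items with $A$ have expected total weight at most $\beta$, where $\beta=O(c_j+1/N)$.

The constant in $\beta$ depends on $j,\xi_1,\zeta$ only.

*The losses.* Let $i$ be an item of group $l$. Given its size $v$, its load $\ell(i)$ has mean $M_i=g_l(v)/f(v)$. Transversals that share only $i$ have conditionally independent weights, so by (∗) the conditional variance is at most $\beta M_i$. Since $\mathbb EM_i\le1$ and $\mathbb E(M_i-1)_+\le\xi_1$,

$$\mathbb E(\ell(i)-1)_+\le\xi_1+\sqrt\beta.$$

By (∗) and Markov's inequality, the transversals that contain a pair of load above $\delta$ have expected total weight at most $N\beta/\delta$. Delete them and trim the rest. We obtain

$$\mathbb EF\ge N_1(1-3j\xi_1)-N(\xi_1+\sqrt\beta+\beta/\delta).$$

Choosing $\xi_1$, then $\zeta$, then $c_j$ small enough gives (4). □

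### 3.3. A reserve of small items

The next lemma concentrates the spare items near zero. Splitting a density into intervals centered at reciprocals of integers is a classical device (Karmarkar, 1982; Loulou, 1984).

**Lemma 2.** *Let $\varphi$ be strictly $k$-packable. There is $\varepsilon>0$ such that, for every small enough $\sigma>0$, we can write $\varphi=\psi+\chi$, where $\psi$ is $k$-packable, $\chi\ge0$ vanishes beyond $3\sigma$, and $\chi\ge\varepsilon$ on $(0,\sigma]$.*

*Proof.* The nonincreasing part in Definition 2 is a mixture $\int\mathbf 1_{(0,a]}\,dM(a)$, where $M$ is a nonzero finite measure on $(0,1/k]$. Choose $\sigma_0>0$ such that $\varepsilon=M([\sigma_0,1/k])$ is positive, and let $\sigma\le\sigma_0$.

For $a\le1/k$, put $j=\lfloor1/a\rfloor+1\ge k+1$ and $a'=2/j-a$. Then $a/3\le a'<1/j$, and $\mathbf 1_{(a',a]}$ is $j$-mixable. Repeating this step from $a'$ strictly increases $j$. Any interval $(0,a]$ with $a>3\sigma$ can thus be shortened, by removing $k$-packable parts, until its right end lies in $(\sigma,3\sigma]$.

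Let $\chi$ be the mixture of the resulting intervals and of those with $a\le3\sigma$. It has the required properties. □

We now show that a set of small items can fill many different gaps exactly, even after part of it has been used.

**Lemma 3.** *Let $L=32k$. There is $\rho=\rho(k)>0$ such that the following holds for all large enough integers $s,m$ with $s\le m^{3k}$. Draw $m$ sizes independently and uniformly from $\{s+1,\dots,2s\}$. With probability at least $1-e^{-m^{1/4}}$, after the removal of any set of at most $\rho m$ items, every integer in*

$$[11Ls/8,\ 13Ls/8]\tag{5}$$

*is the total size of $L$ distinct remaining items.*

*Proof.* Form $L$ groups of $m_1=\lfloor m/L\rfloor$ items. Let $\nu_1,\dots,\nu_L$ be their empirical distributions, and let $u$ be the uniform distribution on $\{s+1,\dots,2s\}$. Take Fourier transforms modulo $2Ls+1$, and put $\beta=m_1^{-1/3}$. By Hoeffding's inequality and a union bound, with the stated probability $|\hat\nu_l-\hat u|\le\beta$ for all groups and all frequencies.

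For a product over $h\in\{L-1,L\}$ groups, it follows that

$$\Big|\prod_l\hat\nu_l-\hat u^h\Big|\le h\beta(|\hat u|+\beta)^{h-1}\le h2^{h-1}\beta\,(|\hat u|^2+\beta^{h-1}).$$

The average of $|\hat u|^2$ over the frequencies is $1/s$, and $\beta^{L-2}\le1/s$. By Fourier inversion, the convolution of these $h$ distributions differs from $u^{*h}$ by at most $L2^L\beta/s=o(1/s)$ at every point.

Let $d$ be an integer in (5). If $L-1$ sizes lie within $s/(8L)$ of $d/L$, the size needed to reach $d$ lies in $[5s/4,7s/4]$. Hence $u^{*L}(d)\ge\kappa/s$, where $\kappa=(8L)^{1-L}$. Also, $u^{*(L-1)}\le1/s$ everywhere.

Pick one item at random from each group. The total is $d$ with probability at least $\kappa/(2s)$. The probability that the total is $d$ and that a given item is picked is at most $2/(m_1s)$. Removing fewer than $\kappa m_1/4$ items therefore leaves a representation of $d$. We can take $\rho=\kappa/(16L)$. □

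### 3.4. Cutting all the pieces

Put $\alpha_1=(1+\alpha)/2$ and $\alpha_2=(3+\alpha)/4$. The procedure below passes its leftover to a sequence of ever smaller reserves. This idea comes from iterative absorption in design theory (Glock et al., 2023).

**Proposition 3.** *Let $\varphi$ be strictly $k$-packable. There are $c,\eta\in(0,1)$ such that, if $n^{2/3}\le\Lambda\le cn^{k-1}$, the instance at scale $\Lambda$ has the following property w.h.p. Add any list of at most $\eta n$ extra pieces of integer sizes at most $\alpha_2R$. If the total size of all pieces is a multiple of $R$, then they can be cut without waste.*

*Proof.* Take $\varepsilon$ from Lemma 2, and $L,\rho$ from Lemma 3. Fix $\sigma$ small enough for Lemma 2 and such that

$$\sigma\le\frac{1-\alpha_2}{L},\qquad \sigma\le\frac{\rho\varepsilon}{2^{12}LB\Phi}.\tag{6}$$

Put $\eta=\rho\varepsilon\sigma^2/128$. Lemma 2 gives a decomposition

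$$\varphi=\varepsilon\mathbf 1_{(0,\sigma]}+\big(\chi-\varepsilon\mathbf 1_{(0,\sigma]}\big)+\sum_{j\ge k}\psi_j.$$

We generate each item by first choosing a term, with probability equal to its mass, and then drawing $y_i$ from that term. Items from the first term are *reserve* items. Items from the first two terms are *small*. Items from $\psi_j$ have *type* $j$.

*Items that are not small.* Choose a constant $J\ge k$ such that w.h.p. the types above $J$ account for at most $\eta n/3$ pieces. Divide the items of types $k,\dots,J$ into classes according to type and demand. Put $\zeta=\eta/(3JB^2)$. Classes with fewer than $\zeta n$ items account for at most $\eta n/3$ pieces.

Apply Lemma 1 with $\xi=\eta/(3B)$ to each other class, and repeat each resulting pattern as often as the demand of the class. This is possible if $c\le c_j\zeta^{J-1}$ for all relevant $j$. W.h.p. all but $\eta n$ pieces of the items that are not small are now cut without waste.

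Call these remaining pieces and the extra pieces *loose*. There are at most $2\eta n$ of them, each of size at most $\alpha_2R$.

*The pools.* Let $s_0$ be the largest power of two not exceeding $\sigma R/2$, and put $s_l=s_0/2^l$. Every small item has size at most $4\sigma R\le16s_0$. Define

$$D(s)=2^9B\Phi ns^2/R,$$

and let $\ell$ be the first index such that $D(s_\ell)<R$. Then $s_\ell=\Theta(R/\sqrt n)$, which tends to infinity, and $1\le\ell=O(\log n)$.

The *pool* $P_l$ is the set of reserve items with size in $(s_l,2s_l]$. Given its members, their sizes are independent and uniform in this range. We have $ns_l/R=\Omega(\sqrt n)$ for all $l\le\ell$. Chernoff's inequality, Lemma 3 and a union bound show that w.h.p., for all $l\le\ell$:

- at most $32\Phi ns_l/R$ items have size at most $16s_l$, so their pieces have total size at most $D(s_l)$;
- $|P_l|\ge\varepsilon ns_l/(2R)$;
- $P_l$ satisfies the conclusion of Lemma 3 with $s=s_l$.

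None of these events depends on the extra pieces. We now run Algorithm 1. To *use* an item means to cut one of its pieces.

---

**Algorithm 1: Absorbing the remaining pieces**

1. For each loose piece, put it in a new roll. Add unused items of $P_0$ one at a time until the free length is at most $13Ls_0/8$. Fill the roll exactly with $L$ unused items of $P_0$.
2. Open an empty roll.
3. For $l=0,\dots,\ell-1$, and for each remaining piece with size in $(8s_l,16s_l]$, add the piece to the open roll. If the free length is now at most $13Ls_l/8$, fill the roll exactly with $L$ unused items of $P_l$, and open an empty roll.
4. Put all remaining pieces in the open roll.

---

*The gaps have the right size.* By (6), $13Ls_0/8<(1-\alpha_2)R<R/2$. Thus each roll starts above the interval (5). This also holds for a roll carried from stage $l-1$ to stage $l$ of line 3. The interval has length $Ls_l/4\ge16s_l$, which is at least the size of any piece being added. Whenever a roll is to be filled, its free length therefore lies in (5).

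*The pools are not exhausted.* A roll of line 1 uses at most $R/s_0\le4/\sigma$ items of $P_0$. Altogether, line 1 uses at most

$$8\eta n/\sigma\le\rho|P_0|/2$$

items, because $|P_0|\ge\varepsilon\sigma n/8$.

In stage $l$, every closed roll except possibly the first contains pieces of that stage of total size at least $R/2$. By (6), for large $n$ the number of items of $P_l$ used in this stage is at most

$$L\Big(\frac{2D(s_l)}R+1\Big)\le\frac{2^{10}LB\Phi\sigma}{\varepsilon}|P_l|+L\le\frac{\rho|P_l|}2.$$

Earlier stages do not touch $P_l$. Hence at most $\rho|P_l|$ of its items are used by the end of stage $l$, and Lemma 3 provides every required filling.

*The last roll.* At line 4, the remaining pieces have sizes at most $16s_\ell$, so their total size is less than $R$. The open roll also holds less than $R$. All other rolls are full, so these two quantities add up to a multiple of $R$. Their sum is $0$ or $R$, and no waste occurs. □

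We return to an arbitrary roll size $C$.

**Proposition 4.** *Let $\varphi$ be strictly $k$-packable, let $C\ge n^{2/3}$, and take $c,\eta$ from Proposition 3. Put*

$$W=\begin{cases}0&\text{if }C\le cn^{k-1},\\ 6(B+1)n^{2-k}/c&\text{otherwise.}\end{cases}$$

*W.h.p. the following holds for every list of at most $\eta n-2$ extra pieces of integer sizes at most $\alpha_1C$. If their total size is $UC$, all pieces can be cut from at most $\lceil V+U+W\rceil$ rolls, in such a way that all rolls but at most two have total waste at most $W$.*

*Proof.* Let $q=\lceil C/(cn^{k-1})\rceil$, $\Lambda=C/q$ and $R=\lfloor\Lambda\rfloor$. Replace each size $w$ by $w'=\lceil w/q\rceil$. Since $\lceil w_i/q\rceil=\lceil\Lambda y_i\rceil$, this gives the instance at scale $\Lambda$. Its patterns are valid for the original sizes, because $qR\le C$.

If $q=1$, nothing has changed. If $q>1$, then $cn^{k-1}/2\le\Lambda\le cn^{k-1}$ and, for large $n$,

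$$w'/R\le w/C+3/\Lambda.$$

There are at most $(B+1)n$ pieces, so these errors add up to at most $W$.

The extra pieces now have sizes at most $\alpha_2R$. Add at most two dummy pieces, of sizes at most $\alpha_2R$, to reach the next multiple of $R$, and apply Proposition 3. This uses at most $\lceil V+U+W\rceil$ rolls. A roll without a dummy piece is full for the rounded sizes, so its true waste is at most the sum of the errors of its pieces. □

With no extra piece, Proposition 4 proves all the statements of Theorem 1 about integer solutions.

### 3.5. The lower bound

**Lemma 4.** *Suppose that $\varphi$ is not $(k+1)$-packable and that $C\to\infty$. There is $\gamma\in(0,1)$ such that w.h.p. every exact solution of (1) has total waste at least $\gamma n$, or has weight at least $\gamma n$ on patterns with at most $k$ pieces.*

*Proof.* Let $M=\sum_i b_i\ge n$, and let $\lambda$ be the empirical distribution of the relative sizes of the $M$ pieces. For each continuous function $f$, the integral $\int f\,d\lambda$ has mean tending to $\int f\varphi$ and variance $O(1/n)$. So $\lambda$ lies w.h.p. in any fixed weak neighborhood of $\varphi$.

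If the lemma fails, there is thus a deterministic sequence of instances and exact solutions such that $\lambda\to\varphi$ weakly, the waste is $o(M)$, and the patterns with at most $k$ pieces have weight $o(M)$.

Define a measure $\nu_j$ on $[0,1]^j$ as follows. For each pattern $p$ with $j$ pieces, spread the mass $x_p/M$ evenly over the orderings of its relative sizes. Let $\lambda_j$ be $j$ times the first marginal of $\nu_j$. Then $\lambda=\sum_j\lambda_j$.

Along a subsequence, every $\nu_j$ converges weakly. The limit is symmetric, is concentrated on tuples of sum $1$, and vanishes for $j\le k$. The corresponding limits $\lambda_j^\infty$ have sum at most $\varphi$. They therefore have densities, and these densities are $j$-mixable.

It remains to check that no mass is lost. Patterns with more than $J$ pieces have total weight at most $M/J$, and each contains at most $1/\zeta$ pieces of relative size above $\zeta$. They contribute at most $1/(J\zeta)$ to $\lambda((\zeta,1])$. Letting $J\to\infty$ and then $\zeta\to0$ gives $\sum_{j>k}\lambda_j^\infty=\varphi$. Thus $\varphi$ is $(k+1)$-packable, a contradiction. □

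*Proof of Theorem 2.* Let $\tau=c_0n^{1-k}$, where $c_0\in(0,1)$ is a small constant, and suppose that $C\ge1/\tau$. Call a pattern *close* if it has at most $k$ pieces and waste at most $\tau$.

There are at most $(n+1)^k$ multisets of at most $k$ items. Fix one and condition on the sizes of all its distinct items but one. At most $\tau C+1$ values of the last size give a close pattern, and each has probability at most $\Phi/C$. The expected number of close patterns is therefore at most

$$2\Phi\tau(n+1)^k\le2^{k+1}\Phi c_0n.$$

Let $Y$ be the largest number of close patterns with pairwise disjoint sets of items. Changing one size changes $Y$ by at most $1$, so w.h.p. $Y\le2^{k+2}\Phi c_0n$. Every close pattern contains one of the at most $kY$ items of a largest such family. In any exact solution, the close patterns thus have total weight at most $BkY$. For small enough $c_0$, this is at most $\gamma n/2$.

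By Lemma 4, every exact solution has waste at least $\gamma n$, or has weight at least $\gamma n/2$ on patterns whose waste exceeds $\tau$. In both cases the total waste is at least $\gamma\tau n/2$, and an integer solution has waste in at least $\gamma n/2$ rolls. This proves statements 1 and 3 with $c'=\gamma c_0/2$ and $K'=1/c_0$.

Statement 2 follows from $\sum_i b_i(\pi_i-w_i/C)=z_{LP}-V$ and $\sum_i b_i\le Bn$. □

## 4. Bounding the dual variables

An overpriced item would make additional demand for that item expensive. Proposition 4 shows that such demand costs almost nothing beyond its size.

**Proposition 5.** *Suppose that the conclusion of Proposition 4 holds and that $n$ is large. Then every optimal dual solution satisfies*

$$\frac{w_i}C-\frac{5W}{\eta n}\ \le\ \pi_i\ \le\ \Big(1+\frac{5W}{\eta n}\Big)\frac{w_i}C\qquad\text{for all }i.$$

*Proof.* Let $\Delta=\max_i(C\pi_i/w_i)-1$, attained at item $r$. Since $z_{LP}\ge V$, we have $\Delta\ge0$.

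Form a bundle of $\lfloor\alpha_1C/w_r\rfloor$ copies of item $r$. Its size is between $C/4$ and $\alpha_1C$. Use $\lfloor\eta n\rfloor-2$ such bundles as the extra pieces. Their total size $UC$ satisfies $U-2\ge\eta n/5$.

The total dual value of all pieces is

$$z_{LP}+(1+\Delta)U\ge V+U+\Delta U.$$

Now add up the same values roll by roll, in the solution given by Proposition 4. An ordinary roll has dual value at most $1$, which is the relative size of its contents plus its waste. Each of the two exceptional rolls has dual value at most the relative size of its contents plus $\Delta$. The total is therefore at most $V+U+W+2\Delta$. It follows that

$$\Delta\le\frac{W}{U-2}\le\frac{5W}{\eta n},$$

which is the upper bound.

For the lower bound, item $i$ occurs in some pattern used by an optimal solution of (1). By complementary slackness, this pattern has dual value $1$. Its other pieces have total relative size at most $1-w_i/C$. Hence

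$$\pi_i\ge1-(1+\Delta)(1-w_i/C)\ge w_i/C-\Delta.\qquad\square$$

*End of the proof of Theorem 1.* Proposition 5 gives (3). Multiplying its upper bound by $b_i$ and summing gives $z_{LP}\le V+5BW/\eta$. If $C\le cn^{k-1}$, then $W=0$, so every optimal dual solution is the proportional one and $z_{LP}=V$. □

The inequalities (3) are dual cuts that depend only on the size of each item. W.h.p. they remove no optimal solution. Under the hypotheses of Theorem 2, their width cannot be reduced by more than a constant factor.

## 5. Nonincreasing densities

### 5.1. The threshold depends on the mean

**Lemma 5.** *Let $\varphi$ be nonincreasing with mean $\mu$, and let $k\ge2$. If $\mu<1/k$, then $\varphi$ is strictly $k$-packable. If $\mu>1/(k+1)$, then $\varphi$ is not $(k+1)$-packable.*

*Proof.* A $j$-mixable density has mean $1/j$, which proves the second statement.

For the first, write $\varphi=\int\mathbf 1_{(0,a]}\,dM(a)$. Let $M_+$ and $M_-$ be the restrictions of $M$ to $a\ge2/k$ and $a<2/k$. We have

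$$\int a\Big(\frac a2-\frac1k\Big)\,dM(a)=\mu-\frac1k<0.$$

So this integral vanishes for the measure $M_++\theta M_-$, for some $\theta\in[0,1)$. The corresponding function is zero, or is nonincreasing with mean $1/k$ and support $[0,b]$, where $2/k\le b\le1$. It is $k$-mixable by Proposition 1.

The remaining measure $(1-\theta)M_-$ is nonzero. For $1/k<a<2/k$, remove from $(0,a]$ the interval $(2/k-a,a]$, whose indicator is $k$-mixable. What remains is a nonzero mixture of intervals $(0,a']$ with $a'\le1/k$, as required by Definition 2. □

Since $\mu\le\alpha/2<1/2$, we obtain the following result.

**Corollary 1.** *Let $\varphi$ be nonincreasing with mean $\mu$. If $1/\mu$ is not an integer, Theorems 1 and 2 both apply with $k=\lfloor1/\mu\rfloor$. If $1/\mu$ is an integer, Theorem 1 applies with $k=1/\mu-1$ and Theorem 2 with $k=1/\mu$.*

Table 1 gives the exponents for uniform sizes on $(0,\alpha]$. The last four rows correspond to the size ranges of instance sets 1 to 8 of Clautiaux et al. (2011). The results are asymptotic, so the table does not certify any individual instance.

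| $\alpha$ | Proportional solution is the unique optimum w.h.p. | It is not optimal w.h.p. |
|---|---|---|
| $2/3<\alpha<1$ | $C\le cn$ | $C\ge K'n$ |
| $1/2<\alpha<2/3$ | $C\le cn^2$ | $C\ge K'n^2$ |
| $0.5$ | $C\le cn^2$ | $C\ge K'n^3$ |
| $0.35$ | $C\le cn^4$ | $C\ge K'n^4$ |
| $0.2$ | $C\le cn^8$ | $C\ge K'n^9$ |
| $0.1$ | $C\le cn^{18}$ | $C\ge K'n^{19}$ |

Table 1: Roll sizes for uniform item sizes, assuming $C\ge n^{2/3}$

**Discussion 1.** The exception for integer $1/\mu$ cannot be removed. Let $\mu=1/k$, take unit demands, and suppose that $C/n^{k-3/2}\to\infty$.

If $z_{LP}=V$, an exact optimal solution uses only patterns without waste. Counting pieces shows that those with fewer than $k$ pieces have total weight at least $V-n/k$. Each has weight at most $1$, and their expected number is $O(n^{k-1}/C)=o(\sqrt n)$. By the central limit theorem, $(V-n/k)/\sqrt n$ tends to a centered nondegenerate normal law. Hence $\Pr(z_{LP}=V)\le1/2+o(1)$, even for roll sizes far below $n^{k-1}$.

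### 5.2. The integer optimum

In the worst case, the gap $z_{IP}-z_{LP}$ is unbounded, and approximating the optimum within an additive constant is NP-hard (OpenAI, 2026). Random instances with small items behave very differently.

**Corollary 2.** *Let $\varphi$ be nonincreasing with mean $\mu$.*

1. *If $\mu<1/3$ and $C\ge n^{2/3}$, then w.h.p. $z_{IP}=\lceil V\rceil$.*
2. *If $\mu>1/3$ and $C\ge K'n$, then $\liminf\Pr(z_{IP}>\lceil V\rceil)>0$.*
3. *Fix $B$ and a rational number $\alpha<2/3$, and let $\varphi$ be uniform on $(0,\alpha]$. There is a randomized algorithm, polynomial in $n$ and $\log C$, which for $C\ge n^{2/3}$ returns w.h.p. a solution with $\lceil V\rceil$ rolls.*

*Proof.* Fix an integer $h\ne0$. Then

$$\big|\mathbb Ee^{2\pi\mathrm ihV}\big|\le\Big(\max_{1\le b\le B}\Big|\int e^{2\pi\mathrm ihby}\varphi(y)\,dy\Big|+O(1/C)\Big)^n.$$

The maximum is less than $1$, so the right-hand side tends to zero. By Weyl's criterion, the fractional part of $V$ is asymptotically uniform.

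If $\mu<1/3$, Theorem 1 with $k=3$ gives $z_{IP}\le\lceil V+K/n\rceil$, and w.h.p. this equals $\lceil V\rceil$. If $\mu>1/3$, Theorem 2 with $k=2$ gives $z_{IP}\ge V+c'$ w.h.p. This exceeds $\lceil V\rceil$ with probability bounded away from zero.

For statement 3, we carry out the proof of Proposition 4 with $k=3$ and rational constants. For a uniform density, the terms produced by Lemmas 5 and 2 are constant on intervals with rational endpoints. The term that generates item $i$ can therefore be sampled from its conditional distribution given $w_i$.

For each of the boundedly many classes, a maximum $\delta$-matching is found by a linear program with at most $n^J$ variables. By the proof of Lemma 1 and Markov's inequality, w.h.p. the instance is such that one run of Proposition 2 leaves at most $\xi N$ items uncovered with probability at least $1/2$. We keep the best of $n$ runs. Finally, each filling in Algorithm 1 is found by enumerating the sets of $L$ items. □

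## 6. Conclusion

For the random instances studied here, the least number of pieces per roll that can be sustained without waste determines when exact cutting is possible. It also determines how much the linear relaxation wastes and how close the optimal dual values are to the item sizes. In particular, a trust region of radius $O(n^{1-k})$ around the proportional solution contains all optimal dual solutions with high probability.

The constants in the proofs are very large, and the polynomial algorithm is not meant for practical use. Three questions remain open: whether the threshold is sharp, what its exact order is when the mean is the reciprocal of an integer, and what happens when the sizes are bounded away from zero, so that no reserve of small items exists.
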